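# The g-Formula with Feedback: Counterfactuals, Graphs and Cross-World Independence at Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an acyclic system, Robins' g-formula computes every intervention distribution from one kernel per variable, namely the distribution of that variable when its parents are set. We show that systems with feedback also have a g-formula. We assume that the variables are real-valued, that the errors are independent, and that there is a unique equilibrium whenever floors and ceilings are imposed. The errors may be infinite-dimensional, and the equations need not be monotone or continuous. The equilibrium is then distributed as if each equation had been replaced by a quantile of its kernel, taken at an independent uniform level. For smooth kernels the density is the usual product multiplied by a determinant. It follows that d-separation in a cyclic graph implies a finite rank constraint. It also follows that instruments with finitely many values identify the kernels, under a condition that can be checked on the observed distribution.

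We also determine when single-world independence is enough. It determines the distribution of a set of outcomes if and only if every directed cycle contains all those outcomes that are its descendants. When this condition fails, the cross-world assumption of independent errors can be refuted by data.

## 1 Introduction

Richardson and Robins (2013), hereafter RR, introduced Single-World Intervention Graphs (SWIGs) to join potential outcomes to directed acyclic graphs (DAGs). Their theory rests on two facts. The first is the g-formula of Robins (1986), which expresses every intervention distribution in terms of the *kernels*, the distributions of the variables when their parents are set. The second is that this formula needs only the single-world independences of Robins' FFRCISTG model. The further 'cross-world' independences in the non-parametric structural equation model with independent errors (NPSEM-IE) of Pearl (2009) make no difference to any experiment.

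Both facts are proved along a causal ordering. Markets, regulatory networks and titrated treatments have no such ordering when observed at equilibrium, although they have well-defined potential outcomes (Haavelmo, 1943; Richardson and Robins, 2014). The difficulty of handling them is a standing objection to DAGs (Imbens, 2020). We determine what becomes of both facts when the graph has cycles.

### A g-formula for cyclic graphs

There is good reason to doubt that a g-formula exists under feedback. The equilibrium that a unit reaches depends on the slopes of its response curves. A slope is a contrast between two worlds, and its distribution is not determined by the kernels.

We show that the kernels nevertheless determine the distribution of the equilibrium $V$. Let $F_j(x)$ be the probability that variable $j$ is at most $x_j$ when its parents are set to their values in $x$. If the kernels have no atoms, then $F_1(V),\dots,F_n(V)$ are independent and uniform. If they are smooth, then $V$ has density

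$$p(x)=\det\left[\frac{\partial F_j(x)}{\partial x_k}\right]_{j,k=1}^n. \tag{1}$$

For a DAG this matrix is triangular, and (1) is Robins' formula. Theorem 7 gives a general version that covers discrete, continuous and mixed variables.

### Relation to earlier approaches

Formulas for an equilibrium distribution are known in two settings.

- With finite state spaces and a unique solution, the ordinary product formula remains valid (Pearl and Dechter, 1996; Ferradini et al., 2025).
- If each equation can be inverted for a *scalar* error, a change of variables gives a Jacobian formula (Haavelmo, 1943; Spirtes, 1995; Mooij and Heskes, 2013). Non-parametric identification of simultaneous equations has mainly been studied in this setting (Matzkin, 2008; Berry and Haile, 2018).

The second setting requires that distinct response curves for the same variable never cross. This is a strong cross-world assumption, and even a random slope violates it. Masten (2018) allows random slopes in linear equations. Forré and Mooij (2017) and Bongers et al. (2021) allow general errors and obtain conditional independences. Teh et al. (2026) give single-world graphs for a different class of equilibrium models. To our knowledge, no earlier work expresses the equilibrium distribution of real-valued variables in terms of the kernels when heterogeneity is unrestricted.

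Several of our ingredients have precedents. For a DAG, the uniformity of $F(V)$ is due to Rosenblatt (1952). For one equation with exogenous inputs, Hausman and Newey (2016) replace a heterogeneous population by its quantile curves, and Hoderlein and Mammen (2007) interpret the slopes of those curves. Our sorting lemma is a version of the bijection between intersection points and ranks in grid orientations (Gärtner et al., 2008) and rainbow arrangements (Borzechowski et al., 2026). We prove it directly, allowing ties and discontinuities.

### Cross-world assumptions become testable

The second fact does not survive feedback. We give a complete graphical criterion for when single-world independence determines an equilibrium distribution (Theorem 15). Whenever some cycle has a descendant outside it, there is a smooth system that obeys every single-world independence and yet violates the g-formula.

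### Further consequences of the formula

- Spirtes (1995) showed that d-separation in a cyclic graph need not imply independence. We show that d-separation by $k$ variables implies that the conditional density has rank at most $\binom{k}{\lfloor k/2\rfloor}$ (Theorem 10).
- Simultaneous equations with independent errors and unrestricted heterogeneity can be identified from observational data, using instruments with finitely many values (Theorem 13).

## 2 Motivating Examples

Let $V_1$ be quantity and $V_2$ price, with graph $V_1\rightleftarrows V_2$. Suppose that half of all markets have demand $V_1(x_2)=2$ and half have $V_1(x_2)=4-x_2$. Independently, half have inverse supply $V_2(x_1)=x_1/2$ and half have $V_2(x_1)=2x_1$. The equilibrium is uniform on the four points

$$(2,1),\quad (2,4),\quad (8/3,\,4/3),\quad (4/3,\,8/3). \tag{2}$$

### The sorting transformation

Now replace the two demand curves by their envelopes, $\min\{2,4-x_2\}$ and $\max\{2,4-x_2\}$. The new population has different individual effects, since it has no market that is wholly insensitive to price. It has the same kernels, and its equilibria are again the points (2).

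Sorting has produced demand curves that do not cross, and it has preserved the equilibrium distribution. The sorted curves are quantiles of the kernel, so they can be learned from experiments. The proof of our main result extends this observation to any graph and any population.

### Single worlds and multiple worlds

Let $X$ be a dose that is adjusted in response to a marker $W$, and let $Y$ be a side effect. The graph is $W\rightleftarrows X\to Y$. Let $\xi,\eta_1,\eta_2$ be independent standard normal variables, and put

$$X(w)=w+\xi,\qquad \begin{pmatrix}W(x)\\ Y(x)\end{pmatrix}=\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}\begin{pmatrix}\eta_1\\ \eta_2\end{pmatrix},\qquad \theta=\frac{x}{1+|\eta|^2}. \tag{3}$$

For each $x$, the map from $\eta$ to $(W(x),Y(x))$ preserves both radius and area. Hence $X(w)$, $W(x)$ and $Y(x)$ are independent, and the last two are standard normal. A trial with fixed doses would find no effect of dose, and no association between marker and side effect.

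The derivative $\partial W(x)/\partial x=-Y(x)/(1+|\eta|^2)$ is at most $1/2$ in absolute value, so every unit has a unique equilibrium. The map $(x,w,y)\mapsto(x,\eta)$ preserves volume, and $\xi=x-W(x)$ at equilibrium. Writing $\phi$ for the normal density, a change of variables gives

$$p(x,w,y)=\phi(x-w)\,\phi(w)\,\phi(y)\left\{1+\frac{y}{1+w^2+y^2}\right\}. \tag{4}$$

Thus $E[Y]>0$ under titration, although $E[Y(x)]=0$ at every dose.

Under any NPSEM-IE for this graph, $(X,W)$ is a function of errors that are independent of the error for $Y$. Hence $Y\perp\!\!\!\perp W\mid X$, which (4) violates. Here the cross-world assumption is refuted by observational data, while all the single-world assumptions are true.

### Overview

Section 3 gives the g-formula, with its factorization, modularity and Markov properties. Section 4 treats observational data, and Section 5 treats the single-world model. Section 6 shows that two of our assumptions cannot be dropped. The longer proofs are in the Appendix.

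## 3 The g-formula for NPSEMs with cycles

Let $\mathcal G$ be a directed graph on $\{1,\dots,n\}$. It may contain cycles, but has no edge from a vertex to itself. Write $\mathrm{pa}(j)$ for the parents of $j$, and $\mathrm{fa}(j)=\mathrm{pa}(j)\cup\{j\}$. A vertex counts as its own ancestor and descendant. Variable $j$ takes values in a non-empty Borel set $\mathfrak X_j\subseteq\mathbb R$, and $\mathfrak X=\prod_j\mathfrak X_j$.

### 3.1 Counterfactual existence assumptions

**Definition 1.** A *profile* is a tuple $f=(f_1,\dots,f_n)$ of functions $f_j:\mathfrak X\to\mathfrak X_j$. An *equilibrium* of $f$ is a point $x$ with $f(x)=x$. A *threshold regime* replaces each $f_j$ by

$$\max\{l_j,\min\{f_j,h_j\}\}, \tag{5}$$

where $l_j\le h_j$, $l_j\in\mathfrak X_j\cup\{-\infty\}$ and $h_j\in\mathfrak X_j\cup\{+\infty\}$. The profile is *well posed* if it has exactly one equilibrium under every threshold regime.

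Infinite thresholds leave a variable alone, while $l_j=h_j$ sets it to a constant. A regime that does one of these two things to every variable is *static*. A floor on a variable is the kind of regime, depending on the natural value of treatment, that RR discuss in their §5.1.

**Definition 2** (Counterfactual Existence Assumption)**.** A *well-posed NPSEM* for $\mathcal G$ consists of counterfactuals $V_j(x)=f_j(x,\varepsilon_j)$ such that:

(i) each error $\varepsilon_j$ takes values in a standard Borel space, and $f_j$ is a Borel function that depends on $x$ only through $x_{\mathrm{pa}(j)}$;

(ii) the profile $x\mapsto(V_1(x),\dots,V_n(x))$ is well posed for all $\varepsilon$ in a Borel set of probability one.

The factual vector $V$ is the equilibrium. It is a Borel function of $\varepsilon$ on the set in (ii), because its graph is Borel (Kechris, 1995, Thm. 14.12).

**Proposition 3.** *Let $f$ be well posed.*

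(i) *The profile obtained from $f$ by a threshold regime is well posed.*

(ii) *If the functions $f_j$, $j\in D$, depend only on $x_D$, then they form a well-posed profile. Its equilibrium is the restriction to $D$ of the equilibrium of $f$.*

*Proof:* The composition of two maps of the form (5) has the same form, which gives (i). For (ii), extend a threshold regime on $D$ by setting all other variables to constants. The equilibria of the two profiles then correspond one to one. The restriction of the equilibrium of $f$ solves the equations for $D$. □

In particular, interventions affect only descendants.

#### 3.1.1 Examples of well-posed profiles

**Proposition 4.** *A profile in which each $f_j$ depends only on $x_{\mathrm{pa}(j)}$ is well posed in each of the following cases:*

(a) *$\mathcal G$ is acyclic;*

(b) *$\mathfrak X$ is closed and $f$ is a contraction in the maximum norm;*

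(c) *$\mathfrak X=\mathbb R^2$, $f$ is continuous, $f_1$ is non-increasing and $f_2$ is non-decreasing;*

(d) *each $\mathfrak X_j$ is a compact interval, $f$ is continuous, and every static regime has exactly one equilibrium.*

*Proof:* Case (a) is recursive substitution. The properties in (b) and (c) are preserved by (5). In (b) we apply Banach's theorem. In (c) the composition of the two functions is continuous and non-increasing, so it has exactly one fixed point.

For (d), it suffices to show that the hypothesis is preserved when thresholds are imposed on one function, say $f_1$. Fix a static regime that does not set variable 1. Let $\gamma(t)$ be the equilibrium when variable 1 is in addition set to $t$. Then $\gamma$ is continuous, since its graph is closed and $\mathfrak X$ is compact.

The function $f_1(\gamma(t))-t$ has exactly one zero $t^*$. It is non-negative at the left endpoint and non-positive at the right, so it has the sign of $t^*-t$. Hence the thresholded equation has the unique solution $t=\max\{l_1,\min\{t^*,h_1\}\}$. □

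Case (c) is supply and demand. Case (d) shows that, for continuous equations on compact intervals, our assumption is just the usual requirement of a unique solution under every static intervention.

### 3.2 The FFRCISTG and NPSEM-IE models

The two independence assumptions compared by RR make sense without an ordering.

**Definition 5.** An NPSEM is an *FFRCISTG* if, for each $x\in\mathfrak X$, the variables $V_1(x),\dots,V_n(x)$ are mutually independent. It is an *NPSEM-IE* if $\varepsilon_1,\dots,\varepsilon_n$ are mutually independent.

### 3.3 The general formula

**Definition 6.** The *kernels* of an NPSEM are the distributions of the $V_j(x)$. We describe them by

$$F_j(x)=P(V_j(x)\le x_j),\qquad F_j^-(x)=P(V_j(x)<x_j).$$

The *rank box* of $x$ is $R(x)=\prod_j[F_j^-(x),F_j(x)]\subseteq[0,1]^n$.

In words, $u\in R(x)$ says that each $x_j$ is a $u_j$-quantile of $V_j(x)$. The kernel for $j$ can be learned from an experiment that sets the parents of $j$. Let $\lambda$ denote Lebesgue measure.

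**Theorem 7** (The g-formula with feedback)**.** *In a well-posed NPSEM-IE, for $\lambda$-almost every $u\in[0,1]^n$ there is exactly one $x=q(u)$ with $u\in R(x)$. If $U$ is uniform on $[0,1]^n$, then $V$ has the distribution of $q(U)$. Thus for every Borel set $B\subseteq\mathfrak X$,*

$$P(V\in B)=\lambda\Big(\bigcup_{x\in B}R(x)\Big). \tag{6}$$

We prove this in Appendix A.1. In words, the rank boxes tile the unit cube, and the probability of a set is the volume covered by its boxes. The joint distribution of $V_j(x)$ and $V_j(x')$ for $x\ne x'$ plays no part.

### 3.4 Factorization and modularity

**Corollary 8** (Factorization)**.** *In a well-posed NPSEM-IE:*

(i) *$P(V=x)=\prod_jP(V_j(x)=x_j)$ for every $x$;*

(ii) *if the kernels have no atoms, then $F_1(V),\dots,F_n(V)$ are independent and uniform on $[0,1]$;*

(iii) *if $\mathfrak X=\mathbb R^n$ and $F=(F_1,\dots,F_n)$ is continuously differentiable, then $V$ has the density (1).*

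*Proof:* For (i), take $B=\{x\}$. In (ii) and (iii) we have $R(x)=\{F(x)\}$, so $F(q(U))=U$, which gives (ii). Almost every $u$ has exactly one preimage under $F$, so the area formula gives

$$P(V\in B)=\lambda(F(B))=\int_B|\det DF|.$$

If $\det DF(x)<0$, then $DF(x)$ has a real eigenvector $a$ with a negative eigenvalue. For small $\delta>0$, the points $x$ and $x+\delta a$ then contradict Lemma 20 in the Appendix. □

Let $p_j=\partial F_j/\partial x_j$ be the density of the $j$th kernel. Where these densities are positive, (1) becomes

$$p(x)=\det\{I-\beta(x)\}\,\prod_jp_j(x_j\mid x_{\mathrm{pa}(j)}).$$

Here $\beta_{jj}=0$, and $\beta_{jk}=-(\partial F_j/\partial x_k)/p_j$ for $k\neq j$. Thus feedback multiplies Robins' product by one factor, built from the slopes of the quantile curves through $x$.

**Corollary 9** (Modularity)**.** *The kernels of a well-posed NPSEM-IE determine the equilibrium distribution under every threshold regime. They also do so under any dynamic regime that replaces $V_j(x)$ by $g_j(V_j(x),x_{-j},\delta_j)$, provided the new system is well posed. Here the $g_j$ are known Borel functions, and the $\delta_j$ are independent randomizers with known distributions.*

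*Proof:* The new system is a well-posed NPSEM-IE, possibly for a larger graph. Its $j$th kernel is determined by the regime and the old $j$th kernel. Apply Theorem 7. □

### 3.5 The Markov property

We use d-separation in its moral graph form (see Spirtes, 1995). Given disjoint sets $A,B,C$, let $D$ be the set of ancestors of $A\cup B\cup C$. Join two vertices of $D$ if both lie in $\mathrm{fa}(j)$ for some $j\in D$. Then $A$ and $B$ are *d-separated given* $C$ if every path between them in this undirected graph meets $C$.

**Theorem 10.** *Under the conditions of Corollary 8(iii), suppose that $A$ and $B$ are d-separated given $C$, and let $k=|C|$. For almost every value of $V_C$, the conditional density of $(V_A,V_B)$ is a sum of at most $\binom{k}{\lfloor k/2\rfloor}$ products $\varphi(x_A)\psi(x_B)$ of real functions.*

*Proof:* By Proposition 3(ii) we may assume that $D$ contains every vertex. Let $A'$ consist of the vertices joined to $A$ by paths avoiding $C$, and let $B'=D\setminus(A'\cup C)$. Each set $\mathrm{fa}(j)$ lies in $A'\cup C$ or in $B'\cup C$. Let $I$ be the set of $j$ with $\mathrm{fa}(j)\subseteq A'\cup C$. It consists of $A'$ and some number $k_1$ of vertices of $C$.

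Laplace expansion of (1) along the rows in $I$ gives

$$p=\sum_{|J|=|I|}\pm\det DF[I,J]\;\det DF[I^c,J^c].$$

A term vanishes unless $A'\subseteq J\subseteq A'\cup C$, which leaves $\binom{k}{k_1}$ terms. In each, the first factor depends only on $x_{A'\cup C}$ and the second only on $x_{B'\cup C}$.

Fix $x_C$ such that $p$ is integrable in the other coordinates. Choose a representation $\sum_i\varphi_i(x_{A'})\psi_i(x_{B'})$, valid almost everywhere, with as few terms as possible. The $\psi_i$ are then linearly independent modulo null sets. Hence each $\varphi_i$ is a linear combination of integrable sections of $p$, and likewise each $\psi_i$. We may therefore integrate out $A'\setminus A$ and $B'\setminus B$ term by term. □

For example, in the graph $Z_1\to V_1\rightleftarrows V_2\leftarrow Z_2$, the shifters $Z_1$ and $Z_2$ may be dependent given price and quantity. Their conditional density nonetheless has rank at most two, whatever the heterogeneity in supply and demand.

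## 4 Identification from observational data

On a cycle, a kernel need not equal the corresponding conditional distribution. We now show how to recover it from observed data.

In the *instrument model*, $\mathfrak X=\mathbb R^n$ and each equation $j$ has its own observed input $Z_j$, with values in a finite set $\mathcal Z_j$. The vector $Z$ is independent of the errors, and every combination $z$ of values has positive probability. For each $z$ the system is a well-posed NPSEM-IE for $\mathcal G$, with kernels $F_j(x;z_j)$ that are twice continuously differentiable in $x$. By Corollary 8, the continuous density of $V$ given $Z=z$ is

$$p(x\mid z)=\det\left[\partial F_j(x;z_j)/\partial x_k\right]. \tag{7}$$

Corollary 8 also shows that $F_j(V;Z_j)$ is uniform and independent of $Z$. This is the restriction that Chernozhukov and Hansen (2005) derive from rank similarity. Here it follows instead from independence of the errors across equations. We use the additional information in (7).

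**Definition 11.** Regard $p(x\mid\cdot\,,z_{-j})$ and $\partial p(x\mid\cdot\,,z_{-j})/\partial x_k$ as vectors indexed by $z_j$. Let $\Delta_j(x)$ be the dimension of the space they span as $z_{-j}$ and $k$ vary.

Thus $\Delta_j(x)$ is the rank of a matrix computed from the observed distribution. Fix $j$, put $d=|\mathrm{fa}(j)|$, and let $\nabla$ denote differentiation in the coordinates $\mathrm{fa}(j)$. Let $\mathbb S_d$ be the space of symmetric $d\times d$ matrices. Expanding (7) along row $j$ gives

$$p(x\mid z)=c(x,z_{-j})^\top\nabla F_j(x;z_j), \tag{8}$$

where $c$ is a vector of $d$ cofactors.

**Lemma 12.** *We have $\Delta_j(x)\le d(d+3)/2$. Equality holds if and only if*

(i) *the pairs $(\nabla F_j(x;z_j),\nabla^2F_j(x;z_j))$, $z_j\in\mathcal Z_j$, span $\mathbb R^d\times\mathbb S_d$, and*

(ii) *the vectors $c(x,z_{-j})$ span $\mathbb R^d$.*

*Proof:* Define a linear map $T:\mathbb R^d\times\mathbb S_d\to\mathbb R^{\mathcal Z_j}$ by

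$$T(a,H)=a^\top\nabla F_j(x;\cdot)+\operatorname{tr}\{H\nabla^2F_j(x;\cdot)\}.$$

By (8), the vectors in Definition 11 are the images under $T$ of

$$(c,0)\quad\text{and}\quad\big(\partial c/\partial x_k,\ (ce_k^\top+e_kc^\top)/2\big). \tag{9}$$

Here $e_k$ is the $k$th unit vector if $k\in\mathrm{fa}(j)$, and zero otherwise. The domain of $T$ has dimension $d(d+3)/2$, which gives the bound. Equality holds exactly when $T$ is injective and the pairs (9) span the domain.

Injectivity is equivalent to (i). If (ii) holds, the pairs (9) span the domain. If instead some $a\neq0$ is orthogonal to every $c$, then every matrix $H$ in (9) satisfies $a^\top Ha=0$, so they do not. □

**Theorem 13.** *In the instrument model, suppose that $p(x\mid z)>0$ everywhere and that $j$ has at least one parent. If $\Delta_j(x)=d(d+3)/2$ on a dense set of $x$, then $F_j$ is identified from the distribution of $(Z,V)$. If this holds for every $j$, then the equilibrium distribution under every threshold regime is identified.*

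The proof is in Appendix A.2. When $p$ is analytic in $x$, it suffices to check the condition at one point. The condition is similar in spirit to the variability assumptions of non-linear independent component analysis (Hyvärinen et al., 2019).

### 4.1 Example

The condition can be met in every strongly connected graph with $n\geq2$. Let $z_j=(\alpha,b)$ range over $\{0,1\}\times\{-1/n,0,1/n\}^{\mathrm{pa}(j)}$, and let

$$V_j(x)=\alpha+b^\top x_{\mathrm{pa}(j)}+\varepsilon_j,\qquad \varepsilon_j\sim N(0,1).$$

The system is a contraction, and its density is positive.

With $a=(1,-b)$, the pair in Lemma 12(i) is a positive multiple of $(a,\,(\alpha-a^\top x_{\mathrm{fa}(j)})aa^\top)$. Varying $\alpha$ shows that the span contains $(0,aa^\top)$ and $(a,0)$. These span $\mathbb R^d\times\mathbb S_d$, since no non-zero quadratic polynomial vanishes on a grid with three points per coordinate.

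The vector $c$ is proportional to the total effects of variable $j$ on the members of $\mathrm{fa}(j)$. When all slopes vanish it is proportional to $e_j$. For each $k\in\mathrm{pa}(j)$, put non-zero slopes only along a shortest path from $j$ to $k$. Ordering the $k$ by distance from $j$ gives a triangular family of vectors, so (ii) holds as well.

Hence these kernels are identified among all systems in the instrument model, including non-linear systems with infinite-dimensional errors.

## 5 What single-world independence determines

With countable state spaces, the product in Corollary 8(i) is the whole g-formula. It holds under the FFRCISTG model, because $\{V=x\}$ is the single-world event $\bigcap_j\{V_j(x)=x_j\}$. Example (3) shows that continuous variables behave differently.

Call an NPSEM *regular* if it is well posed, $\mathfrak X=\mathbb R^n$, and every $V_j(x)$ is continuous in $x$. Some condition of this kind is needed even for a DAG, since each $V_j(x)$ could otherwise be altered on a null set depending on $x$ (see Gill and Robins, 2001).

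For a set $A$ and values $t_A$, let $\gamma_A$ be the equilibrium when $A$ is set to $t_A$, and write $V_j(t_A)=f_j(\gamma_A,\varepsilon_j)$. For $j\in A$ this is the natural value of variable $j$. These are the random variables on the SWIG $\mathcal G(t_A)$, in which each vertex of $A$ is split into a random half with the incoming edges and a fixed half with the outgoing edges. The SWIG is acyclic when $A$ meets every cycle.

The next identity holds for each unit and uses no independence assumption. Inequalities between vectors are coordinatewise.

**Lemma 14.** *In a well-posed NPSEM, for every non-empty set $T$ and all values $t_T$,*

$$I(V_T\le t_T)=\sum_{\emptyset\ne A\subseteq T}(-1)^{|A|+1}I(V_T(t_A)\le t_T). \tag{10}$$

*Proof:* For $A\subseteq T$ and $j\in T$, put $o_j(A)=I(V_j(t_A)\le t_j)$. Given $B\subseteq T$, consider the regime that imposes the floor $t_j$ on each $j\in B$.

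If $x$ is an equilibrium of this regime and $A=\{j\in B:f_j(x,\varepsilon_j)\le t_j\}$, then $x=\gamma_A$, and $o_j(A)=I(j\in A)$ for all $j\in B$. Conversely, any $A\subseteq B$ with this last property arises in this way from the equilibrium $\gamma_A$. There is therefore exactly one such $A$:

$$1=\sum_{A\subseteq T}\ \prod_{j\in B}I\{o_j(A)=I(j\in A)\}\prod_{j\in T\setminus B}I(j\notin A).$$

Multiply by $(-1)^{|B|}$ and sum over $B\subseteq T$. This gives

$$0=\sum_{A\subseteq T}\ \prod_{j\in T}\Big[I(j\notin A)-I\{o_j(A)=I(j\in A)\}\Big]=\sum_{A\subseteq T}(-1)^{|A|}\prod_{j\in T}o_j(A).$$

The term with $A=\emptyset$ is the left-hand side of (10). □

**Theorem 15.** *For a directed graph $\mathcal G$ and a non-empty set of vertices $S$, the following are equivalent:*

(i) *any two regular FFRCISTGs for $\mathcal G$ with the same kernels give the same distribution to $V_S$;*

(ii) *every directed cycle contains all those vertices of $S$ that are its descendants.*

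We prove this in Appendix A.3. In the titration graph, single-world independence determines the joint distribution of dose and marker. It does not determine the distribution of the side effect.

**Corollary 16.** *If some cycle of $\mathcal G$ has a descendant outside it, then there is a regular FFRCISTG whose kernels and equilibrium distribution are not both reproduced by any well-posed NPSEM-IE. Otherwise, a regular FFRCISTG has the same equilibrium distribution as every regular NPSEM-IE with the same kernels.*

*Proof:* In the first case, Appendix A.3 constructs an FFRCISTG and an NPSEM-IE with equal kernels and different equilibrium distributions. By Theorem 7, every well-posed NPSEM-IE with these kernels agrees with the latter. The second case is Theorem 15 with $S$ the set of all vertices. □

## 6 Limits of the theory

**Unique solutions under static regimes are not enough on unbounded spaces.** Let $V_1(x)=x_2$ and $V_2(x)=\alpha+bx_1$, where $\alpha$ and $b$ are independent standard normal variables. With probability one, every static regime has a unique equilibrium.

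A point $u\in(0,1)^2$ lies in $R(x)$ only if $x_1=x_2$ and $u_2=\Phi(x_1/\sqrt{1+x_1^2})$, where $\Phi$ is the normal distribution function. The rank boxes therefore cover a volume of only $2\Phi(1)-1$, and (6) fails. The units with $b>1$ are not well posed.

**Variables on a cycle must be scalar.** In (3), merge $W$ and $Y$ into one vertex. The two vertices then have the independent errors $\xi$ and $\eta$. Setting $\theta=0$ leaves both kernels unchanged, but changes (4). So no formula in terms of the kernels exists for vector-valued variables in general.

We have not treated multiple equilibria or estimation. Unmeasured exogenous common causes can be accommodated in Theorem 7 by conditioning on them, but Theorem 13 assumes that they are absent.

## A Proofs of main results

### A.1 Proof of the g-formula with feedback

We first couple $V$ with a uniform point in its rank box. We then show that almost every point lies in only one box.

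**Lemma 17** (Crossing)**.** *Let $f$ be well posed, with equilibrium $v$. For $t\in\mathfrak X_1$, let $\gamma(t)$ be the equilibrium of $(t,f_2,\dots,f_n)$. Then $f_1(\gamma(t))-t$ has the same sign as $v_1-t$.*

*Proof:* We have $\gamma(v_1)=v$, which settles the case $t=v_1$. If $t<v_1$ and $f_1(\gamma(t))\le t$, then $\gamma(t)$ and $v$ are distinct equilibria of $(\max\{f_1,t\},f_2,\dots,f_n)$. This is impossible. For $t>v_1$, use $\min\{f_1,t\}$. □

**Lemma 18** (Sorting)**.** *For each $j$, let $f_j^1,\dots,f_j^N$ be functions from $\mathfrak X$ to $\mathfrak X_j$, with pointwise order statistics $f_j^{(1)}\le\dots\le f_j^{(N)}$. For $i,r\in\{1,\dots,N\}^n$, write*

$$f^i=(f_1^{i_1},\dots,f_n^{i_n}),\qquad f^{(r)}=(f_1^{(r_1)},\dots,f_n^{(r_n)}).$$

*If every $f^i$ is well posed, then so is every $f^{(r)}$. Moreover, there is a bijection $\pi$ of $\{1,\dots,N\}^n$ such that $f^i$ and $f^{(\pi(i))}$ have the same equilibrium.*

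*Proof:* We first sort only the functions for variable 1. Fix a choice $f_2,\dots,f_n$ of the others. The curve $\gamma$ of Lemma 17 does not depend on the first function. For any function $g$, the equilibria of $(g,f_2,\dots,f_n)$ are exactly the points $\gamma(t)$ with $g(\gamma(t))=t$.

Let $\gamma(t_k)$ be the equilibrium for $g=f_1^k$, and let $t_{(1)}\le\dots\le t_{(N)}$ be the sorted values. By Lemma 17, $f_1^k(\gamma(t))-t$ and $t_k-t$ have the same sign for every $k$ and $t$. Hence $f_1^{(m)}(\gamma(t))-t$ and $t_{(m)}-t$ have the same sign for every $m$ and $t$. The profile $(f_1^{(m)},f_2,\dots,f_n)$ therefore has the unique equilibrium $\gamma(t_{(m)})$. So sorting permutes the $N$ equilibria.

The map (5) is non-decreasing, and so commutes with taking order statistics. By Proposition 3(i), the argument just given also applies after any threshold regime. The sorted profiles are therefore well posed.

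Thus sorting variable 1 preserves both the hypothesis and the multiset of $N^n$ equilibria. Repeat for variables $2,\dots,n$. □

**Lemma 19** (Uniform ranks)**.** *In a well-posed NPSEM-IE, $V$ can be coupled with a uniform $U$ on $[0,1]^n$ so that $U\in R(V)$ almost surely.*

*Proof:* Take mutually independent copies $\varepsilon_j^k$ of $\varepsilon_j$, for $j\le n$ and $k\le N$, and put $f_j^k=f_j(\cdot,\varepsilon_j^k)$. Since the original errors are independent, each vector $(\varepsilon_1^{i_1},\dots,\varepsilon_n^{i_n})$ is distributed as $\varepsilon$. So almost surely every $f^i$ is well posed, and each equilibrium $V^i$ is distributed as $V$.

Lemma 18 gives a bijection $\pi$ with $f_j^{(\pi(i)_j)}(V^i)=V_j^i$. Hence, for all $i$ and $j$,

$$\#\{k:f_j^k(V^i)<V_j^i\}\;<\;\pi(i)_j\;\le\;\#\{k:f_j^k(V^i)\le V_j^i\}. \tag{11}$$

To make $\pi$ measurable, take the first bijection in a fixed list that satisfies (11).

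Let $J$ be uniform on $\{1,\dots,N\}^n$ and independent of the errors. Then $V^J$ is distributed as $V$, and $U^N=\pi(J)/N$ is uniform on $\{1/N,\dots,1\}^n$.

Condition on $J$ and on the errors that define $f^J$. The remaining errors are still independent copies. The two counts in (11), with $i=J$, then have the distributions

$$\mathrm{Bin}(N-1,F_j^-(V^J))\quad\text{and}\quad1+\mathrm{Bin}(N-1,F_j(V^J)).$$

By Chebyshev's inequality, the distance from $U^N$ to $R(V^J)$ tends to zero in probability as $N\to\infty$.

The vectors $(V^J,F^-(V^J),F(V^J),U^N)$ form a tight sequence in $\mathbb R^{4n}$. Take a weak limit along a subsequence. Its first three blocks are distributed as $(V,F^-(V),F(V))$, because this holds for every $N$. Its last block is uniform, and lies between the second and third almost surely. □

The next lemma is a set-valued form of the $P_0$ property of Moré and Rheinboldt (1973).

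**Lemma 20.** *In a well-posed NPSEM-IE, let $x\ne x'$, $u\in R(x)$ and $u'\in R(x')$. Then there is a $j$ with $x_j\ne x_j'$ and $(x_j-x_j')(u_j-u_j')\ge0$.*

*Proof:* Suppose not. If $x_j>x_j'$, then $F_j^-(x)\le u_j<u_j'\le F_j(x')$. Hence

$$P(V_j(x)\ge x_j)+P(V_j(x')\le x_j')>1,$$

so the event $E_j=\{V_j(x)\ge x_j,\ V_j(x')\le x_j'\}$ has positive probability. If $x_j<x_j'$, define $E_j$ with $x$ and $x'$ exchanged.

By independence of the errors, these events occur together with positive probability. When they do, $x$ and $x'$ are both equilibria under the regime with $l_j=\min\{x_j,x_j'\}$ and $h_j=\max\{x_j,x_j'\}$ for all $j$. This contradicts Definition 2(ii). □

**Lemma 21.** *Let $E\subseteq\mathbb R^m$ be a Borel set of positive measure. Let $g,g':E\to\mathbb R^m$ be Borel maps with $g(u)\ne g'(u)$ for all $u$. Then there are $u,u'\in E$ such that $g(u)\ne g'(u')$ and*

$$(g_j(u)-g_j'(u'))(u_j-u_j')<0\quad\text{whenever }g_j(u)\ne g_j'(u').$$

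*Proof:* We use induction on $m$. The sets $\{g_j>t>g_j'\}$ and $\{g_j<t<g_j'\}$, with $t$ rational, form a countable cover of $E$. The conclusion is unchanged by relabeling coordinates or exchanging $g$ and $g'$. After shrinking $E$, we may therefore assume that $g_1>t>g_1'$ throughout $E$. If $m=1$, take any $u<u'$ in $E$.

If $m>1$, then by Fubini's theorem uncountably many sections $E_a=\{y:(a,y)\in E\}$ have positive measure. They cannot be pairwise disjoint up to null sets. Choose $a<a'$ such that $E'=E_a\cap E_{a'}$ has positive measure. On $E'$, let $k(y)$ and $k'(y)$ be the last $m-1$ coordinates of $g(a,y)$ and $g'(a',y)$ respectively.

If $k(y)=k'(y)$ for some $y$, put $y'=y$. Otherwise obtain $y,y'$ by applying the inductive hypothesis to $k,k'$. In either case take $u=(a,y)$ and $u'=(a',y')$. The last $m-1$ coordinates satisfy the requirement. So does the first, since $g_1(u)>t>g_1'(u')$ and $a<a'$. □

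*Proof of Theorem 7:* We use two standard facts (Kechris, 1995, Thms. 18.1 and 21.10). The projection of a Borel subset of a product of Euclidean spaces is Lebesgue measurable. Further, a point in each non-empty section of such a set can be selected in a Lebesgue measurable way.

The set $\{(u,x,x'):x\ne x',\ u\in R(x)\cap R(x')\}$ is Borel. Suppose that its projection on $u$ has positive measure. Select $x=g(u)$ and $x'=g'(u)$ measurably, and restrict to a Borel set of positive measure on which both maps are Borel. Lemma 21 then gives points $u\in R(g(u))$ and $u'\in R(g'(u'))$ that contradict Lemma 20. So almost every $u$ lies in at most one rank box.

By Lemma 19, almost every $u$ lies in at least one. Hence $q$ is defined almost everywhere, and $V=q(U)$ almost surely under the coupling of that lemma. Finally, $\bigcup_{x\in B}R(x)$ is a projection of a Borel set, and it differs from $q^{-1}(B)$ by a null set. This gives (6). □

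### A.2 Proof of identification with instruments

*Proof of Theorem 13:* Write $F$ for $F_j$. Let $\tilde F$ be the $j$th kernel of another system in the instrument model with the same observed distribution, and hence the same continuous density $p$. Let $O$ be the set on which $\Delta_j(x)=d(d+3)/2$. This set is the same for both systems. It is dense by hypothesis, and open because rank is lower semicontinuous.

Let $x\in O$. By (8) and Lemma 12, the $d$ vectors $\partial F(x;\cdot)/\partial x_k$, $k\in\mathrm{fa}(j)$, form a basis for the span of the vectors $p(x\mid\cdot\,,z_{-j})$. The same is true for $\tilde F$. Hence there is a matrix $M(x)$ with

$$\nabla\tilde F(x;z_j)=M(x)\nabla F(x;z_j)\quad\text{for all }z_j. \tag{12}$$

Explicitly, $M=(\sum_{z_j}\nabla\tilde F\,\nabla F^\top)(\sum_{z_j}\nabla F\,\nabla F^\top)^{-1}$. So $M$ is continuously differentiable on $O$ and depends only on $x_{\mathrm{fa}(j)}$.

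Differentiating (12) gives $\nabla^2\tilde F=M\nabla^2F+L(\nabla F)$, where $L(a)$ is the matrix whose $k$th column is $(\partial M/\partial x_k)a$. The left-hand side is symmetric for every $z_j$. By Lemma 12(i) and linearity,

$$MH+L(a)\ \text{ is symmetric for all }(a,H)\in\mathbb R^d\times\mathbb S_d.$$

First take $a=0$. The choice $H=I$ shows that $M$ is symmetric. It then commutes with every symmetric matrix, so $M=\mu(x)I$ for a scalar $\mu(x)$. Next take $H=0$. Then $L(a)=a\,\nabla\mu^\top$ is symmetric for every $a$. As $d\ge2$, this forces $\nabla\mu=0$. Thus $\mu$ is locally constant on $O$.

Since $p>0$, (8) shows that $\nabla F$ never vanishes. For a fixed $z_j$, the function $\nabla\tilde F^\top\nabla F/|\nabla F|^2$ is therefore continuously differentiable on $\mathbb R^n$. It equals $\mu$ on $O$, so its gradient vanishes on a dense set, and it is constant.

By continuity, $\nabla\tilde F=\mu\nabla F$ everywhere. For each $z_j$, then, $\tilde F-\mu F$ is constant in $x$. Letting $x_j\to-\infty$ shows that this constant is zero, and letting $x_j\to+\infty$ shows that $\mu=1$.

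The last assertion of the theorem follows by applying Corollary 9 for each $z$. □

### A.3 Proof of the single-world criterion

**Lemma 22.** *In a regular FFRCISTG, if $A$ meets every directed cycle, then the kernels determine the joint distribution of $V_1(t_A),\dots,V_n(t_A)$.*

*Proof:* Let $\rho_m$ round down to a multiple of $2^{-m}$. Since $\mathcal G(t_A)$ is acyclic, the equations

$$W_j=f_j(X,\varepsilon_j),\qquad X_j=t_j\ \ (j\in A),\qquad X_j=\rho_m(W_j)\ \ (j\notin A)$$

have a unique solution, found by recursive substitution. The vector $X$ has countably many possible values $x$. For each of them, and for Borel sets $B_j$, the event $\{X=x,\ W\in\prod_jB_j\}$ equals

$$\bigcap_{j\in A}\{V_j(x)\in B_j\}\ \cap\ \bigcap_{j\notin A}\{V_j(x)\in B_j,\ \rho_m(V_j(x))=x_j\}.$$

By the FFRCISTG assumption, its probability is a product of kernel probabilities. So the kernels determine the distribution of $W$. By continuity and induction along the SWIG, $W_j\to V_j(t_A)$ for every $j$ as $m\to\infty$. □

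*Proof of Theorem 15:* (ii) ⇒ (i). By Proposition 3(ii) we may assume that every vertex is an ancestor of $S$. Let $K_1,\dots,K_m$ be the strongly connected components that contain a cycle. Let $S_i$ be the set of descendants of $K_i$ in $S$, which is non-empty.

By (ii), every cycle in $K_i$ contains $S_i$. In particular $S_i\subseteq K_i$, so the $S_i$ are disjoint. Let $S_0$ be the rest of $S$.

Apply (10) to each of $S_1,\dots,S_m$, and multiply the results together with $I(V_{S_0}\le t_{S_0})$. This expresses $I(V_S\le t_S)$ as a signed sum of terms

$$I(V_{S_0}\le t_{S_0})\prod_{i=1}^mI(V_{S_i}(t_{A_i})\le t_{S_i}),\qquad\emptyset\ne A_i\subseteq S_i. \tag{13}$$

No vertex of $S\setminus S_i$ is a descendant of $A_i$. So by Proposition 3, the term (13) equals $I(V_S(t_A)\le t_S)$, where $A=\bigcup_iA_i$. This set meets every cycle. By Lemma 22, the kernels determine the expectation of every term, and hence the distribution function of $V_S$.

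(i) ⇒ (ii). Suppose that $s\in S$ is a descendant of a cycle $C$ but is not on it. Take a shortest directed path from $C$ to $s$. Call its first vertex $X$ and its second $Y$. Only $X$ lies on $C$. Let $W$ be the successor of $X$ on $C$.

Give $W$ and $Y$ the counterfactuals in (3), and let $X$ equal its predecessor on $C$ plus $\xi$. Let every other vertex on the cycle or the path copy its predecessor. Set all remaining variables to zero.

This system is continuous. It is an FFRCISTG, as shown in Section 2, since the added counterfactuals are non-random. Under any threshold regime, the map obtained by going once around $C$ is a contraction with constant $1/2$. The system is therefore well posed. At equilibrium $V_s=Y$, so $E[V_s]>0$ by (4).

Now put $\theta=0$ in (3). The result is a regular NPSEM-IE, and hence a regular FFRCISTG. It has the same kernels, but $E[V_s]=0$. So (i) fails. □
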